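\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\m}{\mathbf m}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fe}{\mathfrak e}
\DeclareMathOperator{\tr}{tr}

\title{Optimal post-processing for the stochastic\\ momentum optimizer under one-point convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

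\begin{document}
\maketitle

\begin{abstract}
\noindent
Under one-point convexity with constant $c$, the last iterate of momentum stochastic gradient descent with learning rates $\Gamma n^{-\lambda}$ and mini-batch size $J$ has mean square error of order $J^{-1}n^{-\lambda}$. We determine how much more accurately the solution can be recovered from the whole run. For noise of variance at most $\sigma^2$ in dimension at least three, the minimax error is asymptotic to $(1-c^2)\Gamma\sigma^2/(2cJn^{\lambda})$. Post-processing thus gains exactly the factor $1-c^2$, and tail averaging is optimal. For elliptic noise with exponential moments, tail averaging is polynomially suboptimal. If the ratio of the trace of the noise covariance to its smallest eigenvalue is at most $D$, and $\lambda>2/(D+4)$, then the minimax rate is $J^{-1}n^{-(2+D\lambda)/(D+2)}$. One estimator without tuning parameters attains this rate for all such $D$, with no logarithmic loss, although the vector field is merely measurable.
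\end{abstract}

\tableofcontents

\section{Introduction}

A run of stochastic gradient descent (SGD) produces many iterates and many stochastic gradients, but its error is usually measured at the last iterate alone. For smooth problems this wastes information: with learning rates $\Gamma n^{-\lambda}$, $\lambda\in(1/2,1)$, averaging the iterates lowers the mean square error from order $n^{-\lambda}$ to order $n^{-1}$ \cite{Ruppert,PJ,BM}.

Gallon and Jentzen \cite[Theorem 1.1]{GJ} prove the rate $J^{-1}n^{-\lambda}$ for momentum SGD under a one-point convexity condition which allows any measurable vector field. Such a field need not have a linearization at its zero, so the theory of averaging does not apply. We ask \emph{how accurately the zero can be recovered from such a run if every post-processing is allowed}. The answer turns out to be governed by the anisotropy of the noise.

\subsection{Main results: Minimax errors for a run of momentum SGD}

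We fix $d\in\N$, $\xi\in\R^d$, $\alpha\in[0,1)$, $c,\lambda\in(0,1)$, $\Gamma,\sigma\in(0,\infty)$, $K\in[1,\infty)$, and we write $\gamma_n=\Gamma n^{-\lambda}$. The symbol $|\cdot|$ denotes the Euclidean norm and the associated operator norm.

A \emph{problem} consists of i.i.d.\ random vectors $U,U_{n,j}$, $n,j\in\N$, a measurable $\R^d$-valued function $G$, and a point $\vartheta\in\R^d$ with $|\xi-\vartheta|\le K$. We require for all $\theta\in\R^d$ that $G(\theta,U)$ has a mean $g(\theta)$ and a covariance matrix $\Sigma(\theta)$, and that the one-point convexity condition of \cite{GJ} holds:
\begin{equation}\label{eq:opc}
\langle\theta-\vartheta,g(\theta)\rangle\ge c\max\{|\theta-\vartheta|^2,|g(\theta)|^2\}.
\end{equation}
Momentum SGD with mini-batch size $J\in\N$ is given by $\Theta_0=\xi$, $\m_0=0$, and
\begin{equation}\label{eq:alg}
Y_n=\frac1J\sum_{j=1}^JG(\Theta_{n-1},U_{n,j}),\quad
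\m_n=\alpha\m_{n-1}+(1-\alpha)Y_n,\quad
\Theta_n=\Theta_{n-1}-\gamma_n\m_n.
\end{equation}
An \emph{estimator} at time $n$ is a measurable function of $\Theta_0,\dots,\Theta_n$ and of the vectors $G(\Theta_{k-1},U_{k,j})$, $k\le n$, $j\le J$. It may use the fixed parameters, but it may not evaluate $G$ again. The minimax error of a class $\mathcal D$ of problems is
\[
\cR_{n,J}(\mathcal D)=\inf_{\text{estimators }\widehat\theta}\ \sup_{\text{problems in }\mathcal D}\E\bigl[|\widehat\theta-\vartheta|^2\bigr].
\]

\begin{theorem}[Noise with bounded variance]\label{thm:A}
Let $\cC$ be the class of problems with $\sup_\theta\tr\Sigma(\theta)\le\sigma^2$, let $J\in\N$, and assume $d\ge3$. Then
\begin{equation}\label{eq:A}
\lim_{n\to\infty}n^\lambda\,\cR_{n,J}(\cC)=(1-c^2)\,\frac{\Gamma\sigma^2}{2cJ}.
\end{equation}
The limit is attained by the tail average $\frac1\ell\sum_{k=n-\ell}^{n-1}\Theta_k$ with $\ell=\lceil n^{(1+\lambda)/2}\rceil$.
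\end{theorem}

Theorem~\ref{thm:A} combines Propositions~\ref{prop:Aup} and~\ref{prop:Alow}. Every problem in $\cC$ satisfies the hypotheses of \cite[Theorem 1.1]{GJ}, by Lemma~\ref{lem:mom}. For the last iterate the worst-case constant is $\Gamma\sigma^2/(2cJ)$ (Remark~\ref{rem:last}), so the rest of the run is worth exactly the factor $1-c^2$.

Much more can be gained when the noise acts in all directions. For $D\in[d,\infty)$ let $\cC_D$ be the class of problems with the following two properties. First,
\begin{equation}\label{eq:exp}
\sup\nolimits_\theta\E\bigl[\exp(|G(\theta,U)-g(\theta)|/K)\bigr]\le2.
\end{equation}
Second, there is an invertible matrix $P$ with $|P|,|P^{-1}|\le K$ such that, whenever $|\theta-\vartheta|\le1/K$, the smallest eigenvalue $\mu(\theta)$ of $P\Sigma(\theta)P^\top$ satisfies
\begin{equation}\label{eq:ell}
\mu(\theta)\ge1/K\qquad\text{and}\qquad
\tr\bigl(P\Sigma(\theta)P^\top\bigr)\le\bigl(D+K|\theta-\vartheta|^{1/K}\bigr)\mu(\theta).
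\end{equation}
For instance, if $\Sigma(\vartheta)$ is invertible and $\Sigma$ is H\"older continuous at $\vartheta$, then \eqref{eq:ell} holds with $D=d$, $P=\Sigma(\vartheta)^{-1/2}$, and $K$ large.

Our estimator for these classes uses the dyadic cubes $Q=h(i+[0,1)^d)$, $i\in\mathbb Z^d$, with side $h=h_Q\in2^{\mathbb Z}$. For $h>0$ let $L_h=\lceil(Jh^2)^{-1}\rceil$. We call a cube $Q$ of side $h$ \emph{filled} if $\Theta_k\in Q$ for at least $L_h$ indices $k\in\{0,\dots,n-1\}$. In that case $\overline Y_Q$ denotes the mean of $Y_{k+1}$ over the first $L_h$ such indices. We set
\begin{equation}\label{eq:est}
\widehat\Theta_n=\text{the center of a filled cube which minimizes }h_Q+|\overline Y_Q|,
\end{equation}
with ties broken by a fixed enumeration. A minimizer exists, because filled cubes exist, have side at least $(Jn)^{-1/2}$, and number at most $n$ at each scale.

\begin{theorem}[Elliptic noise]\label{thm:B}
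Let $D\in[d,\infty)$, assume $\lambda>\frac2{D+4}$, and let $\beta=\frac{2+D\lambda}{D+2}$. Then there exists $\fC\in(0,\infty)$ such that the following holds for all $J,n\in\N$.
\begin{enumerate}[label=(\roman*)]
\item Every problem in $\cC_D$ satisfies
\begin{equation}\label{eq:B}
\E\bigl[|\widehat\Theta_n-\vartheta|^2\bigr]\le\fC\bigl(\exp(-\fC^{-1}n^{1-\lambda})+J^{-1}n^{-\beta}\bigr).
\end{equation}
\item If $d\ge2$ or $D=1$, and if $K$ is at least a constant $K_0(d,D)$, then
\[
\cR_{n,J}(\cC_D)\ge\fC^{-1}J^{-1}n^{-\beta}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:B} combines Corollary~\ref{cor:Bup} and Proposition~\ref{prop:Blow}. The bound \eqref{eq:B} has the form of the bound in \cite{GJ}, with the exponent $\lambda$ raised to $\beta=\lambda+2(1-\lambda)/(D+2)$. For $\lambda=1/2$, the rate $n^{-1/2}$ becomes $n^{-5/6}$ if $D=1$ and $n^{-3/4}$ if $D=2$. Tail averaging stays at order $n^{-\lambda}$ on these classes (Remark~\ref{rem:avg}). The estimator \eqref{eq:est} uses none of $c,K,D,P,\alpha,\Gamma,\lambda$.

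The ambient dimension enters the exponent only through the constraint $D\ge d$. Already in the plane, $\beta$ decreases continuously to $\lambda$ as $D\to\infty$. In dimension one all the classes $\cC_D$ coincide, which explains the restriction in (ii).

Informally, the exponent arises as follows. The late iterates lie at distance about $s=(Jn^\lambda)^{-1/2}$ from $\vartheta$. Below this scale, their distance to $\vartheta$ behaves at worst like a Bessel process of dimension $D$. A ball of radius $h$ around $\vartheta$ therefore receives about $n(h/s)^D$ visits. Locating the zero to accuracy $h$ takes $(Jh^2)^{-1}$ visits, and the two numbers agree at $h^2=J^{-1}n^{-\beta}$.

The condition on $\lambda$ in Theorem~\ref{thm:B} holds for every $D$ if $\lambda>2/5$. We do not determine the minimax rate for $\lambda\le2/(D+4)$, and for $d\le2$ we prove only the upper bound in \eqref{eq:A}. The lower bounds concern the given run. Other learning rates, tuned to $c$, can reach order $n^{-1}$ \cite[Subsection 3.2]{GJ}.

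\subsection{Literature review}

Last-iterate bounds of the order of the learning rate appear in \cite{JKNW} for plain SGD and in \cite{GPS,GJ} for momentum SGD. The faster rates for averaging in \cite{Ruppert,PJ,BM}, and in \cite{Tang} for momentum, rest on a linearization of $g$ at $\vartheta$.

The closest work without such a linearization is \cite{ZHCX}, continued in \cite{ZX}. For constant learning rates and directionally differentiable contractive operators, it finds a bias of the order of the square root of the learning rate and reduces this bias by Richardson--Romberg extrapolation. Under \eqref{eq:opc} directional derivatives need not exist. Lower bounds for estimators that see one SGD trajectory are proved in \cite{BNS}, where the target is the limiting covariance.

Recovering a zero from noisy values at points that one cannot choose is known as passive stochastic approximation, and rate-optimal kernel methods are developed in \cite{HN,NPT}. The effect of a vanishing design density on pointwise regression rates is studied in \cite{Gaiffas}. The balance between bandwidth and local sample size behind \eqref{eq:est} comes from this literature. In our setting the design is generated by the noisy values themselves, shrinks towards the unknown zero, and need not have a density.

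Several ingredients of the proofs are borrowed. The shifted iterate $Z_k$ below is a variable-step form of a standard device \cite{GFJ}. Radial test functions, and the ratio of total to radial variance as an effective dimension, are classical for elliptic operators \cite{MS} and zero-drift random walks \cite{GMMW}. Hiding the zero in unexplored directions is used in \cite{GGIM} for deterministic lower bounds under similar one-point conditions. Proposition~\ref{prop:Blow} uses Le Cam's two-point method \cite[Chapter 2]{Tsy}. To our knowledge, neither the constant in \eqref{eq:A} nor a minimax exponent determined by $D$ has been obtained before, even for $\alpha=0$.

\subsection{Structure of this article}

Section~\ref{sec:2} provides moment bounds and then estimates, from both sides, how often the iterates visit small balls around $\vartheta$. Section~\ref{sec:3} derives the error bounds. Theorem~\ref{thm:A} is proved in Subsection~\ref{sec:A}, which needs only Subsections~\ref{sec:frame} and~\ref{sec:mom}. Theorem~\ref{thm:B} is proved in Subsections~\ref{sec:Bup} and~\ref{sec:Blow}.

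\section{Momentum SGD: framework and occupation analysis}\label{sec:2}

We first remove the momentum by a change of variables. We then apply radial Lyapunov functions to the resulting process.

\subsection{Framework}\label{sec:frame}

We write $\|\cdot\|_p$ for the norm of $L^p(\Pp)$. The letter $C$ denotes positive constants that may change from line to line and depend only on $d,\alpha,c,\lambda,\Gamma,\sigma,K,D$. Constants $C_p$ may also depend on $p$. The same convention applies to $O(\cdot)$, $o(\cdot)$, and the phrase ``$n$ is large''.

\begin{setting}\label{set:1}
Consider a problem, a mini-batch size $J$, and the recursion \eqref{eq:alg}. Let $\cF_k$ be generated by the $U_{i,j}$ with $i\le k$, and let
\begin{gather*}
X_k=\Theta_k-\vartheta,\qquad \varepsilon_k=Y_k-g(\Theta_{k-1}),\qquad s_k=(Jk^\lambda)^{-1/2},\\
a_k=\sum_{j\ge1}\alpha^j\gamma_{k+j},\qquad\eta_k=(1-\alpha)(\gamma_k+a_k),\qquad Z_k=X_k-a_k\m_k,\\
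N_k(h)=\#\{i\in\{0,\dots,k-1\}:|X_i|\le h\}.
\end{gather*}
\end{setting}

\begin{remark}[Explanation for Setting~\ref{set:1}]
The point $\vartheta+Z_k$ is where the iterates would come to rest if all gradients after time $k$ vanished. Since $\alpha(\gamma_k+a_k)=a_{k-1}$, we have
\begin{equation}\label{eq:Z}
Z_k=Z_{k-1}-\eta_k\bigl(g(\Theta_{k-1})+\varepsilon_k\bigr).
\end{equation}
The sequence $(\eta_k)$ decreases, and $\gamma_k(1-j/k)\le\gamma_{k+j}\le\gamma_k$ gives
\begin{equation}\label{eq:eta}
(1-\alpha)\gamma_k\le\eta_k\le\gamma_k,\qquad\gamma_k-\eta_k\le C\gamma_k/k,\qquad a_{k-1}\le C\gamma_k.
\end{equation}
Moreover, \eqref{eq:opc} implies $|g(\theta)|\le|\theta-\vartheta|/c$.
\end{remark}

\subsection{Moment estimates}\label{sec:mom}

We use the following case of \cite[Proposition 4.3]{HNTW}. If $p\ge2$ and $V,W$ are random vectors in $L^p$ with $\E[W\mid V]=0$, then
\begin{equation}\label{eq:sub}
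\|V+W\|_p^2\le\|V\|_p^2+(p-1)\|W\|_p^2.
\end{equation}
We also need a version of Chung's lemma \cite{Chung}.

\begin{lemma}\label{lem:chung}
Let $a,b>0$, $B\ge0$, and $k_0\in\N$ with $a\gamma_{k_0}\le1$. Suppose that $v_k\ge0$ and $v_k\le(1-a\gamma_k)v_{k-1}+B\gamma_kk^{-b}$ for $k>k_0$. Then, for $k\ge k_0$,
\[
v_k\le C\bigl(v_{k_0}\exp(-a\Gamma k^{1-\lambda})+Bk^{-b}\bigr),
\]
where $C$ depends only on $a,b,k_0,\Gamma,\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:chung}]
Let $\pi_i=\prod_{j=i+1}^k(1-a\gamma_j)$, so that $\pi_i\le C\exp(-a\Gamma(k^{1-\lambda}-i^{1-\lambda}))$. Iteration gives $v_k\le\pi_{k_0}v_{k_0}+B\sum_{i=k_0+1}^k\pi_i\gamma_ii^{-b}$. The terms with $i\le k/2$ have a sum that decays faster than every power of $k$. In the other terms $i^{-b}\le Ck^{-b}$, and $a\gamma_i\pi_i=\pi_i-\pi_{i-1}$ telescopes.
\end{proof}

\begin{lemma}\label{lem:mom}
Assume Setting~\ref{set:1}, let $\fe_k=\exp(-\frac14(1-\alpha)c\Gamma k^{1-\lambda})$, let $p\ge2$, and suppose that $\sup_\theta\|G(\theta,U)-g(\theta)\|_p\le B$. Then, for all $k\in\N$ and with constants that may depend on $B$,
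\begin{gather*}
\E[|\varepsilon_k|^p\mid\cF_{k-1}]\le C_pJ^{-p/2},\\
\|X_k\|_p+\|Z_k\|_p\le C_p(\fe_k+s_k),\qquad\|\m_k\|_p\le C_p(\fe_k+J^{-1/2}).
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Given $\cF_{k-1}$, the vector $\varepsilon_k$ is a mean of $J$ independent centered vectors, so \eqref{eq:sub} yields the first bound.

Let $W_k=(Z_k,\gamma_k\m_k)\in\R^{2d}$ and $\overline W_k=\E[W_k\mid\cF_{k-1}]$. Then $|W_k-\overline W_k|\le2\gamma_k|\varepsilon_k|$. Write $X,Z,\m,g$ for $X_{k-1},Z_{k-1},\m_{k-1},g(\Theta_{k-1})$. By \eqref{eq:opc}, \eqref{eq:eta}, convexity, and Young's inequality,
\begin{align*}
|\overline W_k|^2&=|Z-\eta_kg|^2+\gamma_k^2|\alpha\m+(1-\alpha)g|^2\\
&\le|Z|^2-2c\eta_k|X|^2+\alpha\gamma_k^2|\m|^2+C\gamma_k^2(|\m||X|+|X|^2)\\
&\le|Z|^2-(2c\eta_k-C\gamma_k^2)|X|^2+\tfrac{1+\alpha}2\gamma_k^2|\m|^2.
\end{align*}
Since $|X|^2\ge\frac12|Z|^2-a_{k-1}^2|\m|^2$, the last line is at most $(1-\frac c2\eta_k)|W_{k-1}|^2$ for $k$ beyond some constant $k_0$. Hence \eqref{eq:sub} gives
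\[
\|W_k\|_p^2\le\bigl(1-\tfrac12(1-\alpha)c\gamma_k\bigr)\|W_{k-1}\|_p^2+C_p\gamma_k^2/J\qquad(k>k_0).
\]
For $k\le k_0$, the linear growth of $g$ gives $\|W_k\|_p\le C_p$. The second bound follows from Lemma~\ref{lem:chung} and $|X_k|+|Z_k|\le C|W_k|$.

Finally, $\m_k=(1-\alpha)\sum_{i=0}^{k-1}\alpha^iY_{k-i}$ and $\|Y_j\|_p\le C_p(\fe_j+J^{-1/2})$. The third bound follows because $\fe_{k-i}\le\fe_k/\fe_i$ and $\sum_i\alpha^i/\fe_i<\infty$.
\end{proof}

\subsection{Radial Lyapunov functions}

We next rescale the second half of the run and prove a discrete It\^o formula. It is accurate down to the scale $r_n$ at which the estimator operates.

\begin{setting}\label{set:2}
Assume Setting~\ref{set:1} for a problem in $\cC_D$, assume $\lambda>2/(D+4)$, and let
\[
\rho_n=n^{-\frac{1-\lambda}{D+2}},\qquad r_n=\rho_ns_n=(Jn^\beta)^{-1/2},\qquad\chi=\frac18\Bigl(\frac\lambda2-\frac{1-\lambda}{D+2}\Bigr)>0.
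\]
Let $n'=\lceil n/2\rceil$, $I=\{n',\dots,n-1\}$, and $\nu=1/\log n$. Assume that $n$ is large and that $\fe_{n'}\le s_n$. Define
\begin{gather*}
x_k=X_k/s_n,\qquad y_k=Z_k/s_n,\qquad\zeta_k=-\sqrt J\varepsilon_k,\qquad\delta_k=n^\lambda\eta_{k+1}^2,\\
b_k=\frac{g(\Theta_k)}{n^\lambda\eta_{k+1}s_n},\qquad E_k=\{|y_k|\le n^\chi,\ \sqrt J|\m_k|\le n^\chi\}.
\end{gather*}
\end{setting}

For $k\in I$ we have $n^{-\lambda}/C\le\delta_k\le Cn^{-\lambda}$ and $|b_k|\le C|x_k|$, and \eqref{eq:Z} becomes
\[
y_{k+1}=y_k-\delta_kb_k+\sqrt{\delta_k}\,\zeta_{k+1}.
\]
Given $\cF_k$, the vector $\zeta_{k+1}$ is centered with covariance $\Sigma(\Theta_k)$. By Lemma~\ref{lem:mom}, the vectors $x_k,y_k,\zeta_k,\sqrt J\m_k$ have $L^p$-norms at most $C_p$ for $n'\le k\le n$ and every $p$. In particular $\Pp(E_k^c)\le C_pn^{-p}$. Since $n^{-\lambda/2}=\rho_nn^{-8\chi}$, we also have
\begin{equation}\label{eq:xy}
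|x_k-y_k|\le Cn^{\chi-\lambda/2}=C\rho_nn^{-7\chi}\qquad\text{on }E_k.
\end{equation}
Consequently there is a constant $C_1$ such that on $E_k$, for all $P$ with $|P|,|P^{-1}|\le K$,
\begin{equation}\label{eq:drift}
|\langle Py_k,Pb_k\rangle|\le C_1|Py_k|^2+Cn^{-\chi}\qquad\text{and}\qquad\langle y_k,b_k\rangle\ge|y_k|^2/C-C.
\end{equation}
The second inequality uses \eqref{eq:opc}.

\begin{lemma}\label{lem:ito}
Assume Setting~\ref{set:2}, let $\rho\in[\rho_n,1]$, and let $H\colon[0,\infty)\to\R$ be continuous and piecewise $C^1$. Set $w(u)=\exp(\int_1^uH)$ and $F(u)=\int_0^uw$, and suppose that
\begin{equation}\label{eq:H}
|H(u)|+|H'(u)|^{1/2}\le B\,\frac{1+u}{u+\rho^2}\qquad\text{and}\qquad w(u)\le B\rho^{-D}(1+u)^B.
\end{equation}
Let $|P|,|P^{-1}|\le K$, $v_k=Py_k$, $u_k=|v_k|^2$, and $S_k=P\Sigma(\Theta_k)P^\top$. Then, for $k\in I$,
\[
\E[F(u_{k+1})-F(u_k)\mid\cF_k]=\one_{E_k}\delta_kw(u_k)T_k+\omega_k,
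\]
where $\E[|\omega_k|]\le Cn^{-2}$ and
\[
T_k=\tr S_k+2H(u_k)\langle v_k,S_kv_k\rangle-2\langle v_k,Pb_k\rangle+O(n^{-\chi}).
\]
The constants may depend on $B$, but not on $\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
Let $\phi(v)=F(|v|^2)$ and write $u=|v|^2$. Then
\[
\nabla\phi(v)=2w(u)v,\qquad\nabla^2\phi(v)=2w(u)\bigl(\mathrm{Id}+2H(u)vv^\top\bigr).
\]
The Hessian is locally Lipschitz continuous. From \eqref{eq:H} and $w''=(H'+H^2)w$ we obtain, almost everywhere,
\[
|\nabla^2\phi|\le Cw(u)(1+u),\quad|\nabla^3\phi|\le\frac{Cw(u)(1+u)^2}\rho,\quad|\nabla_v\log w(|v|^2)|\le\frac{C(1+u)}\rho.
\]
We expand $\phi(v_{k+1})-\phi(v_k)$ to second order at $v_k$. On $E_k$ the Taylor polynomial has conditional mean
\[
\delta_kw(u_k)\bigl[\tr S_k+2H(u_k)\langle v_k,S_kv_k\rangle-2\langle v_k,Pb_k\rangle+O(n^{4\chi-\lambda})\bigr],
\]
and $4\chi-\lambda\le-\chi$.

Let $E_k'=E_k\cap\{|\zeta_{k+1}|\le n^\chi\}$. On this event $|v_{k+1}-v_k|\le Cn^{\chi-\lambda/2}\le C\rho n^{-7\chi}$. Along the segment from $v_k$ to $v_{k+1}$ we thus have $1+u\le Cn^{2\chi}$, and $\log w$ varies by $O(n^{-5\chi})$. The Taylor remainder on $E_k'$ is therefore at most
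\[
Cw(u_k)\,n^{4\chi}\rho^{-1}\cdot\rho n^{-7\chi}\cdot n^{2\chi-\lambda}\le C\delta_kw(u_k)n^{-\chi}.
\]
Finally, $\phi(v_k)$, $\phi(v_{k+1})$, and the Taylor polynomial have $L^2$-norms at most $C\rho^{-D}\le Cn$. The complement of $E_k'$ has probability at most $Cn^{-6}$. By the Cauchy--Schwarz inequality, its contribution can be absorbed in $\omega_k$.
\end{proof}

\subsection{Occupation estimates}

We apply Lemma~\ref{lem:ito} to functions that are nearly harmonic for Bessel processes of dimension $D\pm\nu$. The slack $\nu=1/\log n$ absorbs the error $O(n^{-\chi})$. It costs only a constant factor, because $\rho^{-\nu}\le\exp(1)$ for $\rho\ge1/n$.

\begin{prop}\label{prop:many}
Assume Setting~\ref{set:2}. Then, for all $h\in(0,s_n]$,
\[
\Pp\bigl(N_n(h)<3^dL_h\bigr)\le C(r_n/h)^{D+2}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $\rho=h/((K+1)s_n)$. The claim is trivial for $\rho<\rho_n$, so we assume $\rho\in[\rho_n,1]$. Take $P$ from \eqref{eq:ell}, let $A=KC_1$, and define
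\[
H(u)=-\frac{D+\nu}{2\overline u}-\frac1{\sqrt{\overline u}}-A,\qquad\overline u=\max\{u,\rho^2\}.
\]
Then $w$ decreases, $w(0)\le C\rho^{-D}$, and
\begin{equation}\label{eq:w}
w(u)=u^{-(D+\nu)/2}\exp\bigl(2(1-\sqrt u)+A(1-u)\bigr)\qquad(u\ge\rho^2).
\end{equation}
Thus \eqref{eq:H} holds with a constant $B$.

On $E_k$ we have $|X_k|\le Cn^{\chi-\lambda/2}$. For large $n$, condition \eqref{eq:ell} therefore gives $\mu:=\mu(\Theta_k)\ge1/K$ and $\tr S_k\le(D+\nu/2)\mu$. If $u_k\ge\rho^2$, then $H<0$ and \eqref{eq:drift} yield
\[
T_k\le\mu\bigl(D+\tfrac\nu2\bigr)-\mu\bigl(D+\nu+2\sqrt{u_k}+2Au_k\bigr)+2C_1u_k+Cn^{-\chi}\le-2\sqrt{u_k}/K.
\]
If $u_k<\rho^2$, then $w(u_k)T_k\le C\rho^{-D}$.

We also apply Lemma~\ref{lem:ito} to $|y_k|^2$, by taking the identity matrix and the zero function in place of $P$ and $H$. By \eqref{eq:drift}, the resulting coefficient of $\one_{E_k}\delta_k$ is at most $C-u_k/C$. It is therefore at most $-1$ once $u_k$ exceeds some constant $u_*\ge1$. On $[\rho^2,u_*]$, formula \eqref{eq:w} and $D\ge1$ give $\sqrt u\,w(u)\ge1/C$. Hence, for a sufficiently large constant $C_2$, the nonnegative process $\Phi_k=|y_k|^2+C_2F(u_k)$ satisfies
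\begin{equation}\label{eq:Phi}
\E[\Phi_{k+1}-\Phi_k\mid\cF_k]\le\delta_k\bigl(-1+C\rho^{-D}\one_{\{|X_k|\le h\}}\bigr)+\omega_k'
\end{equation}
with $\E[|\omega_k'|]\le Cn^{-2}$. Here we used that $E_k\cap\{u_k<\rho^2\}\subseteq\{|X_k|\le h\}$ by \eqref{eq:xy}, and we included $\delta_k\one_{E_k^c}$ in $\omega_k'$.

Let $L=3^dL_h$, so that $L\le Cn^\lambda\rho^{-2}$. The events $\mathcal A_k=\{N_k(h)<L\}\in\cF_k$ decrease in $k$, and
\[
\sum_{k\in I}\one_{\mathcal A_k}(\Phi_{k+1}-\Phi_k)\ge-\Phi_{n'},\qquad\sum_{k\in I}\one_{\mathcal A_k}\one_{\{|X_k|\le h\}}\le L.
\]
We multiply \eqref{eq:Phi} by $\one_{\mathcal A_k}$, sum over $I$, and take expectations. Since $\E[\Phi_{n'}]\le C\rho^{-D}$, this gives
\[
\Pp(\mathcal A_n)\sum_{k\in I}\delta_k\le C\rho^{-D}+Cn^{-\lambda}\rho^{-D}L+C/n\le C\rho^{-D-2}.
\]
The claim follows from $\sum_{k\in I}\delta_k\ge n^{1-\lambda}/C=\rho_n^{-D-2}/C$.
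\end{proof}

For the converse we need one specific noise. If $d\ge2$, let
\[
\Sigma_D(\theta)=zz^\top+\tfrac{D-1}{d-1}(\mathrm{Id}-zz^\top),\qquad z=\theta/|\theta|,
\]
where $z$ is the first basis vector $\e_1$ if $\theta=0$. If $d=D=1$, let $\Sigma_D=1$. The matrix $\Sigma_D(\theta)$ has trace $D$ and smallest eigenvalue $1$. Choose $K_0(d,D)\ge1$ such that a standard normal $U\in\R^d$ satisfies $\E[\exp(\sqrt D|U|/K_0(d,D))]\le2$. For $K\ge K_0(d,D)$, every problem with noise $\Sigma_D(\theta)^{1/2}U$ belongs to $\cC_D$.

\begin{prop}\label{prop:few}
Assume $d\ge2$ or $D=1$, and let $\lambda>2/(D+4)$, $K\ge K_0(d,D)$, and $\xi=\vartheta=0$. Let $G(\theta,U)=\theta+\Sigma_D(\theta)^{1/2}U$ with $U$ standard normal, and let $r_n=(Jn^\beta)^{-1/2}$. Then $Jr_n^2\,\E[N_n(r_n)]\le C$ for all $J,n\in\N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Since $\Sigma_D$ is invariant under dilations, the law of $(\sqrt J\Theta_k)_k$ does not depend on $J$. We may therefore take $J=1$, and Setting~\ref{set:2} then applies to all large $n$. We use Lemma~\ref{lem:ito} with $P=\mathrm{Id}$, $\rho=2\rho_n$, $A=2C_1$, and
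\[
H(u)=-\frac{D-\nu}{2(u+\rho^2)}+\frac A{1+u},\qquad w(u)=\Bigl(\frac{1+\rho^2}{u+\rho^2}\Bigr)^{(D-\nu)/2}\Bigl(\frac{1+u}2\Bigr)^A.
\]
These functions satisfy \eqref{eq:H}, and $|H(u)|\le C/(u+\rho^2)$.

We have $\langle x_k,S_kx_k\rangle=|x_k|^2$. By \eqref{eq:xy}, it follows that $|\langle y_k,S_ky_k\rangle-u_k|\le Cn^{-7\chi}(u_k+\rho^2)$ on $E_k$. Together with \eqref{eq:drift}, this shows that on $E_k$
\begin{align*}
T_k&\ge\nu+\frac{(D-\nu)\rho^2}{u_k+\rho^2}+2u_k\Bigl(\frac A{1+u_k}-C_1\Bigr)-Cn^{-\chi}\\
&\ge\tfrac14\one_{\{u_k\le\rho^2\}}-2C_1u_k\one_{\{u_k>1\}}.
\end{align*}
Moreover, $w(u)\ge\rho^{-D}/C$ for $u\le\rho^2$, and $w(u)\le u^A$ for $u>1$. Summing over $I$ and using the moment bounds for $y_k$, we obtain
\[
n^{-\lambda}\rho^{-D}\sum_{k\in I}\Pp(E_k\cap\{u_k\le\rho^2\})\le C\bigl(\E[F(u_n)]+n^{1-\lambda}\bigr)\le C\rho^{-D-2}.
\]
By \eqref{eq:xy}, $E_k\cap\{|X_k|\le r_n\}\subseteq\{u_k\le\rho^2\}$. Hence $\sum_{k\in I}\Pp(|X_k|\le r_n)\le Cn^\lambda\rho^{-2}\le Cn^\beta$.

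Let $\Psi(n)=\E[N_n(r_n)]\le n$. Since $r_n\le r_{n'}$, we have shown that $\Psi(n)\le\Psi(n')+Cn^\beta$ for large $n$. As $n'\le2n/3$, iteration gives $\Psi(n)\le Cn^\beta=Cr_n^{-2}$ for all $n$.
\end{proof}

\section{Minimax error bounds and convergence rates}\label{sec:3}

We treat the class $\cC$ first and then turn to the classes $\cC_D$.

\subsection{Noise with bounded variance}\label{sec:A}

In this subsection $J$ is fixed, and constants may depend on it. For problems in $\cC$, equation \eqref{eq:Z} and Lemma~\ref{lem:mom} with $p=2$ give
\begin{equation}\label{eq:energy}
\begin{split}
\E[|Z_{k+1}|^2]-\E[|Z_k|^2]={}&-2\eta_{k+1}\E[\langle X_k,g(\Theta_k)\rangle]\\
&+\eta_{k+1}^2\E[|\varepsilon_{k+1}|^2]+O(\gamma_k^{5/2}).
\end{split}
\end{equation}
The error term is $2\eta_{k+1}a_k\E[\langle\m_k,g(\Theta_k)\rangle]+\eta_{k+1}^2\E[|g(\Theta_k)|^2]$.

\begin{remark}[The last iterate]\label{rem:last}
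The usual computation for the last iterate provides the benchmark. Let $v_k=\E[|Z_k|^2]-\sigma^2\gamma_k/(2cJ)$. We have $\E[|X_k|^2]=\E[|Z_k|^2]+O(\gamma_k^{3/2})$, so \eqref{eq:opc}, \eqref{eq:eta}, and \eqref{eq:energy} give
\[
v_k\le(1-2c\eta_k)v_{k-1}+O(\gamma_k^{5/2}+\gamma_k/k).
\]
Equality holds if $g(\theta)=c(\theta-\vartheta)$ and $\tr\Sigma=\sigma^2$. Apply Lemma~\ref{lem:chung} to $\max\{v_k,0\}$, and to $|v_k|$ in the case of equality. This yields $n^\lambda\sup_{\cC}\E[|X_n|^2]\to\Gamma\sigma^2/(2cJ)$.
\end{remark}

\begin{lemma}\label{lem:avg}
Let $\ell=\ell_n\le n/2$ satisfy $\ell\gamma_n\to\infty$, and let $\operatorname{av}$ denote the mean over $k\in\{n-\ell,\dots,n-1\}$. Then, uniformly over $\cC$,
\begin{gather*}
\operatorname{av}\E[\langle X_k,g(\Theta_k)\rangle]=\tfrac12\operatorname{av}\eta_{k+1}\E[|\varepsilon_{k+1}|^2]+o(\gamma_n),\\
\|\operatorname{av}g(\Theta_k)\|_2=o(\sqrt{\gamma_n}).
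\end{gather*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Since $1/\eta_k$ increases, summation by parts shows that elements $q_k$ of any normed space satisfy
\begin{equation}\label{eq:abel}
\Bigl\|\operatorname{av}\frac{q_k-q_{k+1}}{\eta_{k+1}}\Bigr\|\le\frac2{\ell\eta_n}\max_{n-\ell\le k\le n}\|q_k\|.
\end{equation}
For the first claim, divide \eqref{eq:energy} by $2\eta_{k+1}$ and use \eqref{eq:abel} with $q_k=\E[|Z_k|^2]=O(\gamma_n)$. For the second, write $g(\Theta_k)=(Z_k-Z_{k+1})/\eta_{k+1}-\varepsilon_{k+1}$. Then use \eqref{eq:abel} with $q_k=Z_k\in L^2$, together with $\|\operatorname{av}\varepsilon_{k+1}\|_2\le\sigma\ell^{-1/2}$.
\end{proof}

\begin{prop}\label{prop:Aup}
Let $d\in\N$ and $\ell=\lceil n^{(1+\lambda)/2}\rceil$. Then, uniformly over $\cC$,
\[
\E\bigl[|\operatorname{av}\Theta_k-\vartheta|^2\bigr]\le(1-c^2)\frac{\sigma^2\gamma_n}{2cJ}+o(\gamma_n).
\]
\end{prop}

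\begin{proof}[Proof of Proposition~\ref{prop:Aup}]
Expanding the square and using both parts of \eqref{eq:opc} gives
\[
|X_k-cg(\Theta_k)|^2\le(c^{-1}-c)\langle X_k,g(\Theta_k)\rangle.
\]
In the averaging window $\eta_{k+1}\le(1+o(1))\gamma_n$. Jensen's inequality and the first claim of Lemma~\ref{lem:avg} therefore yield
\[
\|\operatorname{av}X_k-c\operatorname{av}g(\Theta_k)\|_2^2\le(c^{-1}-c)\frac{\sigma^2\gamma_n}{2J}+o(\gamma_n).
\]
By the second claim, we may drop the term $c\operatorname{av}g(\Theta_k)$.
\end{proof}

For the lower bound we use noise that is perpendicular to the current position. It keeps the run on a slowly shrinking circle, and the zero can be hidden on either side of the plane of that circle.

\begin{prop}\label{prop:Alow}
Let $d\ge3$. Then $\liminf_{n\to\infty}n^\lambda\cR_{n,J}(\cC)\ge(1-c^2)\Gamma\sigma^2/(2cJ)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Alow}]
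After a translation we may assume $\xi=\e_1/2$. Let $V$ be the span of $\e_1,\e_2$. For $\theta\in V\setminus\{0\}$ let $t(\theta)=(\theta_1\e_2-\theta_2\e_1)/|\theta|$, and let $t(\theta)=\e_1$ otherwise. Let $U$ be uniform on $[-\sqrt3,\sqrt3]$, and consider the problem
\[
G_0(\theta,U)=\theta/c+\sigma Ut(\theta),\qquad\vartheta=0.
\]
Its iterates stay in $V$, and $\varepsilon_k\perp X_{k-1}$. Lemma~\ref{lem:mom} applies for every $p$. Almost surely no iterate equals $0$, because $\Theta_k$ has no atoms given $\cF_{k-1}$.

\emph{Step 1: the run approaches a circle.} Let $q_k=c\sigma^2\gamma_k/(2J)$ and $\Delta_k=|Z_k|^2-q_k$. Squaring \eqref{eq:Z} and using $\varepsilon_k\perp X_{k-1}$ and \eqref{eq:eta}, we obtain, for $k\ge2$,
\[
\Delta_k=(1-2\eta_k/c)\Delta_{k-1}+B_k+M_k,
\]
where
\begin{align*}
B_k&=-\tfrac2c\eta_ka_{k-1}\langle Z_{k-1},\m_{k-1}\rangle+c^{-2}\eta_k^2|X_{k-1}|^2+O(\gamma_k/k),\\
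M_k&=2\eta_ka_{k-1}\langle\m_{k-1},\varepsilon_k\rangle+\eta_k^2\bigl(|\varepsilon_k|^2-\sigma^2/J\bigr).
\end{align*}
The $O$-term is deterministic, $B_k$ is $\cF_{k-1}$-measurable, and $\E[M_k\mid\cF_{k-1}]=0$. Lemma~\ref{lem:mom} gives $\|B_k\|_p\le C_p(\gamma_k^{5/2}+\gamma_k/k)$ and $\|M_k\|_p\le C_p\gamma_k^2$. We apply \eqref{eq:sub} and the inequality $((1-s)a+b)^2\le(1-s)a^2+b^2/s$, valid for $s\in(0,1)$. For large $k$ this gives
\[
\|\Delta_k\|_p^2\le(1-2\eta_k/c)\|\Delta_{k-1}\|_p^2+C_p\gamma_k(\gamma_k^3+k^{-2}).
\]
Lemma~\ref{lem:chung} now yields $\|\Delta_k/q_k\|_p\le C_pk^{-\min\{\lambda/2,1-\lambda\}}$. In addition, $\|X_k-Z_k\|_p/\sqrt{q_k}\le C_pk^{-\lambda/2}$. Since $p$ is arbitrary, the Borel--Cantelli lemma shows that $|\Theta_k|^2/q_k\to1$ almost surely.

Fix $\tau\in(0,1)$ and let $V_n=\{\theta\in V:|\theta|^2\ge\tau q_n\}$. The sequence $(q_k)$ decreases to zero and no iterate vanishes. Hence the events $\Omega_n=\{\Theta_0,\dots,\Theta_n\in V_n\}$ satisfy $\Pp(\Omega_n)\to1$.

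\emph{Step 2: two problems with the same run.} Let $\varrho=((c^{-2}-1)\tau q_n)^{1/2}$ and $\vartheta_\pm=\pm\varrho\e_3$. Define $G_\pm(\theta,U)=G_0(\theta,U)$ for $\theta\in V_n$ and $G_\pm(\theta,U)=\theta-\vartheta_\pm$ otherwise. For $\theta\in V_n$ we have
\[
\langle\theta-\vartheta_\pm,\theta/c\rangle=|\theta|^2/c=c|\theta/c|^2\quad\text{and}\quad c|\theta-\vartheta_\pm|^2=c(|\theta|^2+\varrho^2)\le|\theta|^2/c.
\]
Thus \eqref{eq:opc} holds everywhere, and both problems belong to $\cC$ for large $n$.

We drive all three problems by the same $U_{k,j}$. On $\Omega_n$ their observations up to time $n$ coincide, so any estimator takes the same value $\widehat\theta$ for $G_+$ and $G_-$. Since $|\widehat\theta-\vartheta_+|^2+|\widehat\theta-\vartheta_-|^2\ge2\varrho^2$, we conclude that
\[
\cR_{n,J}(\cC)\ge\varrho^2\,\Pp(\Omega_n)=\tau(1-c^2)\frac{\sigma^2\gamma_n}{2cJ}\,\Pp(\Omega_n).
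\]
Now let $n\to\infty$ and then $\tau\to1$.
\end{proof}

\begin{remark}[Tail averaging does not profit from ellipticity]\label{rem:avg}
Let $\xi=\vartheta=0$ and $G(\theta,U)=\theta+(1-c)|\theta|\e_1+U$, with $U$ standard normal. From $|g(\theta)-\theta|=(1-c)|\theta|$ we get $\langle\theta,g(\theta)\rangle\ge c|\theta|^2$ and $|g(\theta)|^2\le(2-c)\langle\theta,g(\theta)\rangle$. As $2-c\le1/c$, this problem belongs to $\cC_D$ for $K\ge K_0(d,D)$.

Take any window as in Lemma~\ref{lem:avg}, and apply that lemma with $\sigma^2=d$. Its first claim gives $\operatorname{av}\E[|X_k|^2]\ge\gamma_n/C$, while Lemma~\ref{lem:mom} gives $\operatorname{av}\E[|X_k|^4]\le C\gamma_n^2$. By H\"older's inequality, $\operatorname{av}\E[|X_k|]\ge\sqrt{\gamma_n}/C$. Since $\operatorname{av}X_k=\operatorname{av}g(\Theta_k)-(1-c)(\operatorname{av}|X_k|)\e_1$, the second claim shows that $\E[|\operatorname{av}X_k|^2]\ge\gamma_n/C$ for large $n$.
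\end{remark}

\subsection{Elliptic noise: upper bound}\label{sec:Bup}

From here on, constants are again independent of $J$. Let $R_n$ be the smallest $h\in2^{\mathbb Z}$ for which some filled cube of side $h$ meets the closed ball of radius $h$ around $\vartheta$. A cube of side at least $K$ that contains $\xi$ is filled, so $(Jn)^{-1/2}\le R_n\le2K$. A ball of radius $h$ meets at most $3^d$ cubes of side $h$. Therefore
\begin{equation}\label{eq:pigeon}
N_n(h)\ge3^dL_h\quad\Longrightarrow\quad R_n\le h\qquad(h\in2^{\mathbb Z}).
\end{equation}
The next result shows that the estimator attains the accuracy $R_n$. Apart from the starting point, its proof uses only that the query points $\Theta_k$ are adapted.

\begin{prop}\label{prop:oracle}
Assume Setting~\ref{set:1} and \eqref{eq:exp}. Then $\|\widehat\Theta_n-\vartheta\|_2\le C\|R_n\|_{5/2}$ for all $J,n\in\N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
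\emph{Step 1: a single cube.} Let $Q$ be a dyadic cube with side $h$ and center $\theta_Q$, and let $t_Q=|\theta_Q-\vartheta|$. Let $\tau_i$ be the time of the $i$-th visit of $(\Theta_k)$ to $Q$, and set
\[
\overline\varepsilon_Q=\frac1{L_h}\sum_{i=1}^{L_h}\one_{\{\tau_i<n\}}\varepsilon_{\tau_i+1}.
\]
The $i$-th summand is centered given $\cF_{\min\{\tau_i,n\}}$, and the earlier summands are measurable with respect to this $\sigma$-algebra. Hence \eqref{eq:sub} and the first bound in Lemma~\ref{lem:mom} give
\begin{equation}\label{eq:cubenoise}
\|\overline\varepsilon_Q\|_p\le C_p(JL_h)^{-1/2}\le C_ph.
\end{equation}
If $Q$ is filled, then $\overline g_Q=\overline Y_Q-\overline\varepsilon_Q$ is a convex combination of values of $g$ on $Q$. We claim that, for some constant $C_0$,
\begin{equation}\label{eq:cube}
|\overline g_Q|\le C_0(t_Q+h)\qquad\text{and}\qquad t_Q\le C_0(|\overline g_Q|+h).
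\end{equation}
The first inequality follows from the linear growth of $g$. For the second we may assume $t_Q\ge4\sqrt d\,h/c^2$. Every $\theta\in Q$ then satisfies $|\theta-\vartheta|\ge t_Q/2$, and \eqref{eq:opc} gives
\[
\langle\theta_Q-\vartheta,g(\theta)\rangle\ge|\theta-\vartheta|\bigl(c|\theta-\vartheta|-\sqrt d\,h/c\bigr)\ge ct_Q^2/8.
\]
Averaging yields $|\overline g_Q|\ge ct_Q/8$, which proves \eqref{eq:cube}.

\emph{Step 2: all cubes.} For $h\in2^{\mathbb Z}$ let
\[
M_h=\sup_{Q:\,h_Q=h}\max\Bigl\{|\overline\varepsilon_Q|-\frac{t_Q}{2C_0},\,0\Bigr\}.
\]
Applying \eqref{eq:cubenoise} with the exponents $p$ and $p+d+1$, we obtain
\begin{align*}
\E[M_h^p]&\le\sum_{Q:\,h_Q=h}\E\bigl[|\overline\varepsilon_Q|^p\one_{\{2C_0|\overline\varepsilon_Q|>t_Q\}}\bigr]\\
&\le C_ph^p\sum_{Q:\,h_Q=h}(1+t_Q/h)^{-d-1}\le C_ph^p.
\end{align*}
Let $b=\|R_n\|_{5/2}$ and $\Lambda=1+\sum_{h\in2^{\mathbb Z}}(M_h/b)(1+h/b)^{-1.1}$. Minkowski's inequality gives $\|\Lambda\|_p\le C_p$ for every $p$. By construction,
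\begin{equation}\label{eq:M}
M_h/b\le\Lambda(1+h/b)^{1.1}\qquad\text{for all }h\in2^{\mathbb Z}.
\end{equation}

\emph{Step 3: the selected cube.} Let $\widehat Q$ be the cube selected in \eqref{eq:est}, let $\widehat h$ be its side, and let $\widehat S=\widehat h+|\overline Y_{\widehat Q}|$. By the definition of $R_n$, there is a filled cube $Q$ of side $R_n$ with $t_Q\le CR_n$. Minimality and \eqref{eq:cube} give
\[
\widehat S\le C(R_n+M_{R_n})\qquad\text{and}\qquad t_{\widehat Q}\le C_0(\widehat S+M_{\widehat h})+t_{\widehat Q}/2.
\]
Since $\widehat h\le\widehat S$, two applications of \eqref{eq:M} yield
\[
t_{\widehat Q}/b\le C\Lambda(1+\widehat S/b)^{1.1}\le C\Lambda^{2.1}(1+R_n/b)^{1.21}.
\]
As $2\cdot1.21<5/2$, H\"older's inequality shows that $\E[t_{\widehat Q}^2]\le Cb^2$.
\end{proof}

\begin{cor}\label{cor:Bup}
Let $D\ge d$ and $\lambda>2/(D+4)$. Then there exists $\fC\in(0,\infty)$ such that \eqref{eq:B} holds for all problems in $\cC_D$ and all $J,n\in\N$.
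\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:Bup}]
We use $n'$, $I$, and $r_n$ as in Setting~\ref{set:2}. By Proposition~\ref{prop:oracle}, it suffices to prove that $\|R_n\|_{5/2}\le C(\fe_{n'}+r_n)$. Since $R_n\le2K$, we may assume that $n$ is large.

Let $\overline X$ be the mean of $|X_k|$ over $k\in I$. Then $N_n(2\overline X)\ge\#I/2\ge n/6$. Moreover, $3^dL_h\le n/6$ whenever $Jnh^2\ge12\cdot3^d$. Hence \eqref{eq:pigeon} gives $R_n\le C(\overline X+(Jn)^{-1/2})$, and Lemma~\ref{lem:mom} yields
\begin{equation}\label{eq:crude}
\|R_n\|_{15}\le C(\fe_{n'}+s_n).
\end{equation}
This settles the case $s_n<\fe_{n'}$.

Otherwise Setting~\ref{set:2} applies. We combine Proposition~\ref{prop:many} with \eqref{eq:pigeon}, rounding $h$ down to a power of two. Since $D+2\ge3$, we get $\Pp(R_n>h)\le C\min\{1,(r_n/h)^3\}$ for $0<h\le s_n$. Integration gives $\E[\min\{R_n,s_n\}^{5/2}]\le Cr_n^{5/2}$. Finally, \eqref{eq:crude} and H\"older's inequality give
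\[
\E\bigl[R_n^{5/2}\one_{\{R_n>s_n\}}\bigr]\le\|R_n\|_{15}^{5/2}\,\Pp(R_n>s_n)^{5/6}\le Cr_n^{5/2}.\qedhere
\]
\end{proof}

\subsection{Elliptic noise: lower bound}\label{sec:Blow}

Proposition~\ref{prop:few} shows that the run can spend too little time near the zero to reveal a shift of order $r_n$.

\begin{prop}\label{prop:Blow}
Let $D\ge d$, $\lambda>2/(D+4)$, and $K\ge K_0(d,D)$, and assume $d\ge2$ or $D=1$. Then $\cR_{n,J}(\cC_D)\ge J^{-1}n^{-\beta}/C$ for all $J,n\in\N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:Blow}]
After a translation we may assume $\xi=0$. Let $r=(Jn^\beta)^{-1/2}$. Fix a smooth function $\psi$, supported in the unit ball, with $\psi(z)=z_1$ for $|z|\le1/2$. For $\tau\in(0,1/4]$ let
\[
f_0(\theta)=\tfrac12|\theta|^2,\qquad f_1(\theta)=\tfrac12|\theta|^2-\tau r^2\psi(\theta/r).
\]
For $i\in\{0,1\}$ let $G_i(\theta,U)=\nabla f_i(\theta)+\Sigma_D(\theta)^{1/2}U$, with $U$ standard normal.

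If $\tau$ is a sufficiently small constant, both Hessians have their spectra in $[c,1/c]$. The gradients vanish at $\vartheta_0=0$ and $\vartheta_1=\tau r\e_1$, respectively. Thus $\nabla f_i(\theta)$ is the image of $\theta-\vartheta_i$ under a symmetric matrix with spectrum in $[c,1/c]$, which implies \eqref{eq:opc}. Both problems therefore belong to $\cC_D$.

Let $\Pp_i$ be the law of the observations under $G_i$. Given the past, the $J$ new gradients are independent Gaussian vectors. Their covariance is the same under both laws and is at least the identity. Their means differ by at most $C\tau r$, and they agree if the current iterate has norm greater than $r$. The chain rule for the Kullback--Leibler divergence and Proposition~\ref{prop:few} give
\[
\mathrm{KL}(\Pp_0\,\|\,\Pp_1)\le C\tau^2Jr^2\,\E_0[N_n(r)]\le C\tau^2.
\]
We decrease the constant $\tau$ until the right-hand side is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Hence every estimator $\widehat\theta$ satisfies $\Pp_i(|\widehat\theta-\vartheta_i|\ge\tau r/2)\ge1/4$ for some $i\in\{0,1\}$. It follows that $\cR_{n,J}(\cC_D)\ge\tau^2r^2/16$.
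\end{proof}

\end{document}
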